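\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tp}{^{\top}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ws}{w^{\star}}
\newcommand{\brho}{\bar{\rho}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The Limits of Matrix Sketching in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketched linear bandit algorithms compress the correlation matrix of past actions and store the reward-weighted sum of those actions exactly. We determine how small their regret can be when both the sketch and the decision rule are arbitrary. In dimension $d$, a continuous deterministic sketch that saves even one of the $d(d+1)/2$ real entries of the matrix has regret $\Omega(T/\sqrt d)$. A randomized sketch needs $\Omega(d^2\ln T)$ bits for its regret to grow as $\sqrt T$, even with well-conditioned i.i.d.\ contexts. For two actions per round and a spectral tail $\Lambda$ large enough for the sketching error to dominate, we find the optimal regret. With $s$ continuous coordinates it is $\Theta(\sqrt{\Lambda Td/s})$, and Frequent Directions attains it. With $s$ bits and randomization it is $\widetilde\Theta(\sqrt{\Lambda T}\,s^{-1/4})$, and a random projection attains it. We also show that the exponent $3/2$ of the spectral error in the bounds of Kuzborskij, Cella and Cesa-Bianchi is tight for their algorithms.
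\end{abstract}

\section{Introduction}
In a stochastic linear bandit, a learner is repeatedly shown a finite set $D_t\subset\R^d$ of actions. It picks $x_t\in D_t$ and is paid $Y_t=x_t\tp\ws+\eta_t$, where $\ws$ is unknown and $\eta_t$ is noise. Its performance over $T$ rounds is measured by the regret
\[
R_T=\sum_{t=1}^T\Big(\max_{x\in D_t}x\tp\ws-x_t\tp\ws\Big)~.
\]
Standard algorithms such as OFUL \citep{abbasi} summarize the past by a correlation matrix and a reward vector,
\[
V_t=\sum_{i\le t}x_ix_i\tp\qquad\text{and}\qquad b_t=\sum_{i\le t}Y_ix_i~.
\]
Only the first is expensive to maintain. \citet{kcc} therefore kept $b_t$ and replaced $V_t$ by a Frequent Directions (FD) sketch with $m$ rows \citep{ghashami}. Their algorithm SOFUL has regret
\begin{equation}\label{eq:kcc}
\widetilde O\Big((1+\ve_m)^{3/2}\big(m+d\ln(1+\ve_m)\big)\sqrt T\Big)~,
\end{equation}
where the spectral error $\ve_m$ measures the part of the spectrum of $V_T$ that the sketch cannot hold. Their sketched Thompson Sampling pays a further factor $\sqrt d$. Later work improved the estimator and the sketch within the same design, but every bound for a sketch of fixed size still becomes linear in $T$ on heavy-tailed spectra.

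We ask how far this design can be taken. We allow any sketch of the matrices $x_tx_t\tp$, and any rule that selects actions from the sketch and the exact vector $b_t$, at any computational cost. The obstacle is that, even without noise, the learner sees the rewards only through $b_t=V_t\ws$. Whatever the sketch forgets about $V_t$ can then be mistaken for a change in $\ws$.

Our first conclusion is that the correlation matrix cannot be compressed in the worst case. If a deterministic sketch consists of $d(d+1)/2-1$ real numbers that depend continuously on the actions, then every decision rule has regret $\Omega(T/\sqrt d)$ on some noise-free instance with two actions per round. With one more number, OFUL has regret $\widetilde O(d\sqrt T)$. For randomized sketches of $s$ bits and large $T$, we prove the lower bound $\Omega\big(2^{-18s/d^2}\,T/\sqrt d\big)$. It holds for i.i.d.\ contexts with condition number at most $3$, and it changes only by a constant factor if the sketch is told $O(d)$ bits about $\ws$.

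Our second conclusion is the exact price of a spectral tail. Suppose that there are two actions per round, and that the eigenvalues of the offered actions, except for the top few, sum to at most $\Lambda$. Once $\Lambda$ is large enough for the sketching error to dominate the statistical error, the minimax regret is
\begin{align}
\Theta\Big(\sqrt{\Lambda T\,d/s}\Big)&\qquad\text{for deterministic sketches with $s$ continuous coordinates,}\label{eq:det}\\
\widetilde\Theta\Big(\sqrt{\Lambda T/\sqrt s}\Big)&\qquad\text{for randomized sketches with $s$ bits.}\label{eq:rand}
\end{align}
FD attains \eqref{eq:det}, with regret of order $\sqrt{(m\ln T+\ve_m)T}$, so it is an optimal deterministic sketch for this problem. A random projection attains \eqref{eq:rand}. It matches $m$ rows of FD with about $m^2$ data-dependent numbers in place of $md$.

Finally, we show that the exponent $3/2$ in \eqref{eq:kcc} comes from the estimator used by SOFUL, and that no choice of confidence radius lowers it. In particular, SOFUL can have linear regret when $\ve_m$ is only of order $T^{1/3}$.

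These lower bounds concern sketching, and do not hold for all algorithms with little memory. For example, SquareCB with online gradient descent stores $O(d)$ numbers and has regret $O(T^{3/4})$ with two actions \citep{foster}. Our results thus separate every sketch of the correlation matrix from methods that use the rewards to decide what to store.

\paragraph{Additional related work.}
The best previous bound that we know for a fixed sketch size is due to \citet{chen}. They add the mass removed by FD back to the regularizer and obtain $\widetilde O\big((\sqrt{m+d\ln(1+\ve_m)}+\sqrt{\ve_m})\sqrt{mT}\big)$ for any number of actions. Our results show that their exponent $1/2$ is optimal. For a constant number of actions we remove the outer factor $\sqrt m$ and the dependence on $d$, in expectation. We do not settle the factor $\sqrt m$ for large decision sets. \citet{wen} show that the known upper bounds become vacuous on curved action sets, observe near-linear regret in experiments, and propose a sketch that grows to the full matrix when necessary. Our lower bounds show that such growth cannot be avoided. \citet{yu} introduced random projections for linear bandits. The algorithm of \citet{yang} needs a fixed action set and keeps one reward vector for each cluster of actions, so it lies outside our model.

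\citet{shi} use an FD sketch and an exact $b_t$ for ridge regression, and point out that the tightness of their analysis falls short of a lower bound. Space lower bounds are known for approximating a matrix \citep{ghashami,andoni} and for solving a regression problem in a stream \citep{dagan,sharan}. They do not imply ours, since they also apply to gradient descent. Our upper bounds are assembled from known tools: the estimators of \citet{chen} and \citet{yu}, and the exploration rule of \citet{abe} and \citet{foster}.

\section{Notation and preliminaries}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $c,C$ for positive absolute constants. For a positive semidefinite $M$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, let
\[
\tail_i(M)=\sum_{j>i}\lambda_j\qquad\text{and}\qquad\ve_m(M)=\min_{0\le i<m}\frac{\tail_i(M)}{m-i}~.
\]
The spectral error is $\ve_m=\ve_m(V_T)$.\footnote{This is the quantity in the FD guarantee on which the analysis of \citet{kcc} rests, with their regularization parameter set to $1$. Their displayed definition indexes the eigenvalues differently.}

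Throughout, $d,T\ge2$ are known to the learner, and $\ws$ and all actions have norm at most $1$. Given the past and $x_t$, the noise $\eta_t$ has mean zero and variance at most $1$. When the decision sets are fixed in advance, $W=\sum_t\sum_{x\in D_t}xx\tp\succeq V_T$ is the correlation matrix of all offered actions. We denote by $\mathcal I(r,\Lambda)$ the class of such instances with $|D_t|\le2$ and $\tail_r(W)\le\Lambda$.

\paragraph{Frequent Directions.}
We describe FD with $m<d$ rows through the Gram matrix $C_t$ of its sketch. Starting from $C_0=0$, let $\rho_t$ be the $m$-th largest eigenvalue of $C_{t-1}+x_tx_t\tp$ and set
\[
C_t=\big(C_{t-1}+x_tx_t\tp-\rho_tI\big)_+~,\qquad\brho_t=\rho_1+\dots+\rho_t~,
\]
where $(\cdot)_+$ replaces negative eigenvalues by zero. The rank of $C_t$ is at most $m-1$. \citet{ghashami} prove that $\brho_T\le\ve_m$; see also \citet[Proposition~1]{kcc}.

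\paragraph{Sketching policies.}
Our lower bounds apply to the following class.

\begin{definition}[Sketching policy]
A sketching policy has a random seed $\omega$, independent of the instance, and a fixed initial state $\sigma_0$. It plays and updates according to
\[
x_t=f_t(\sigma_{t-1},b_{t-1},D_t,\omega)\qquad\text{and}\qquad\sigma_t=U_t(\sigma_{t-1},x_tx_t\tp,\omega)~.
\]
The decision rule $(f_t)$ and the sketch $(U_t)$ are arbitrary measurable maps. The sketch is \emph{deterministic} if $U_t$ ignores $\omega$. It has \emph{$s$ bits} if $\sigma_t\in\{0,1\}^s$. It has \emph{$s$ continuous coordinates} if it is deterministic and each $\sigma_t\in\R^s$ is a continuous function of $(x_1,\dots,x_t)$.
\end{definition}

We do not charge for $b_t$ or for the seed, and the decision rule may always be randomized. Some restriction such as continuity is needed for real states, since the digits of a single real number can encode $V_t$. The class contains OFUL, both algorithms of \citet{kcc}, those of \citet{yu}, \citet{chen} and \citet{wen}, and diagonal or block-diagonal approximations of $V_t$. For FD the state is $(C_t,\brho_t)$.

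\paragraph{Symmetric instances.}
An instance is \emph{symmetric} if $\eta_t=0$ and $D_t=\{z_t,-z_t\}$ in every round. We call $z_t$ the context. Whichever action is played,
\begin{equation}\label{eq:sym}
x_tx_t\tp=z_tz_t\tp\qquad\text{and}\qquad b_t=V_t\ws~.
\end{equation}
Hence the decisions affect neither $\sigma_t$ nor $b_t$. All our lower bounds use symmetric instances.

\section{The sketched least squares estimate}
Both algorithms of \citet{kcc} use the estimate $\widetilde w_t=\widetilde V_t^{-1}b_t$, where $\widetilde V_t=C_t+I$. SOFUL maximizes $x\tp\widetilde w_{t-1}$ plus a multiple of $(x\tp\widetilde V_{t-1}^{-1}x)^{1/2}$. Sketched Thompson Sampling adds to $\widetilde w_{t-1}$ a nonnegative multiple of $\widetilde V_{t-1}^{-1/2}Z_t$ and acts greedily. Here the random vector $Z_t$ satisfies $\P(u\tp Z_t\ge1)\ge p_0>0$ for all unit vectors $u$.

In a direction that FD keeps discarding, $b_t$ grows while $\widetilde V_t$ does not. The estimate in that direction becomes too large by a factor of order $\ve_m$, and this accounts for the exponent in \eqref{eq:kcc}.

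\begin{theorem}\label{thm:soful}
Let $3\le m<d$, let $g\ge2$ be an integer, and let $T\ge18g\max\{m,g^2\}$. There is a symmetric instance with $\ve_m=6g$ on which SOFUL, with any confidence radii, satisfies
\[
R_T\ge\tfrac1{60}\,\ve_m^{3/2}\sqrt T~.
\]
The expected regret of sketched Thompson Sampling on this instance is at least $p_0$ times this bound.
\end{theorem}

The regret is linear when $g$ is of order $T^{1/3}$. The actions in this instance span exactly $m$ dimensions, so the guarantee for low-rank problems requires rank strictly below $m$.

\section{Deterministic sketches}
We now allow any decision rule. The key lemma says that one collision of the sketch is enough to cause regret. Thus small error in operator norm, which is what FD guarantees, is a necessary property of a good sketch.

\begin{lemma}[Collisions cause regret]\label{lem:collision}
Consider a policy with a deterministic sketch. Let $P$ be an orthogonal projection of rank $r\ge2$, let $\mu\ge1$, and let $n+5r\mu\le T/2$. Suppose that two sequences of $n$ vectors in the unit ball lead to the same state, and that their correlation matrices satisfy
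\[
G^+,G^-\preceq\mu P\qquad\text{and}\qquad\|G^+-G^-\|=\theta\mu>0~.
\]
Then there is a symmetric instance with $V_T\preceq5\mu P$ and $\E R_T\ge\theta\sqrt{\mu T}/400$.
\end{lemma}

\begin{theorem}\label{thm:det}
Let $1\le k\le d$ and $1\le\mu\le T/(24k)$. Suppose that a policy uses
\begin{enumerate}
\item[(a)] a deterministic sketch with fewer than $kd-k(k-1)/2$ bits or continuous coordinates, or
\item[(b)] the FD sketch with $k<d$ rows.
\end{enumerate}
Then there is a symmetric instance on which $V_T$ has rank at most $2k$, $\|V_T\|\le5\mu$, and $\E R_T\ge c\sqrt{\mu T}$.
\end{theorem}

These instances have $\ve_k\le\tr(V_T)/k\le10\mu$. By (b), no estimator or exploration rule built on FD can have regret of smaller order than $\sqrt{\ve_mT}$, for any $m<d$. Taking $k=d$ and $\mu=T/(24d)$ in (a) gives an exact threshold.

\begin{corollary}\label{cor:threshold}
If $T\ge24d$, every policy whose sketch has at most $d(d+1)/2-1$ continuous coordinates satisfies $\E R_T\ge cT/\sqrt d$ on some symmetric instance.
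\end{corollary}

For the upper bounds we use Algorithm~\ref{alg:igw}, which explores by inverse gap weighting.

\begin{algorithm}[h]
\caption{(Sketched inverse gap weighting)}\label{alg:igw}
\begin{algorithmic}[1]
\Require $\Omega\in\R^{d\times p}$, a sketch providing positive definite $A_t\in\R^{p\times p}$, rates $\gamma_t>0$
\For{$t=1,\dots,T$}
\State For $x\in D_t$, let $\widehat y_t(x)=x\tp\Omega A_{t-1}^{-1}\Omega\tp b_{t-1}$ and $g_t(x)=\max_{x'\in D_t}\widehat y_t(x')-\widehat y_t(x)$
\State Find $\nu\in[1,|D_t|]$ such that $\pi_t(x)=1/(\nu+\gamma_tg_t(x))$ sums to $1$ over $D_t$
\State Play $x_t\sim\pi_t$, observe $Y_t$, and update $b_t$ and the sketch
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fd}
Let $|D_t|\le K$, $1\le m<d$, and $\beta_t=1+m\ln(1+T)+\brho_t$. Algorithm~\ref{alg:igw} with $\Omega=I$, $A_t=C_t+(1+\brho_t)I$ and $\gamma_t=\sqrt{KT/\beta_{t-1}}$ is a sketching policy with at most $4md$ continuous coordinates, and
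\[
\E R_T\le5\,\E\sqrt{KT\big(1+m\ln(1+T)+\ve_m\big)}~.
\]
\end{theorem}

\begin{corollary}\label{cor:det}
Let $8(r+1)d\le s<d(d+1)/2$ and $C(s/d)^2\ln T\le\Lambda\le T$. The minimax expected regret on $\mathcal I(r,\Lambda)$ of policies with $s$ continuous coordinates is $\Theta(\sqrt{\Lambda Td/s})$.
\end{corollary}

\section{Randomized sketches}
A randomized sketch can tell any two fixed sequences apart by hashing, so Lemma~\ref{lem:collision} no longer applies. We use a random instance instead, and prove the bound in a more generous model. An $s$-bit sketch \emph{with $h$-bit hints} has states
\[
\sigma_t=\Phi_t(x_1x_1\tp,\dots,x_tx_t\tp,a_t,\omega)\in\{0,1\}^s~,
\]
where the hint $a_t\in\{0,1\}^h$ is any function of $\ws$, the seed, and the first $t$ rounds. Such a sketch may be recomputed from scratch in every round. Every $s$-bit sketch is of this form with $h=0$.

\begin{theorem}\label{thm:rand}
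Let $6\le k\le d$, $0<\Lambda\le T$, $\psi=2^{-18s/k^2-10h/k}$, and $T\ge Ck^2/\psi$. For every policy using an $s$-bit sketch with $h$-bit hints, there is a symmetric instance with i.i.d.\ contexts on which
\[
\E R_T\ge c\,\psi\sqrt{\Lambda T/k}~.
\]
The contexts satisfy $\|z_t\|^2\le\Lambda/T$. They lie in a $k$-dimensional subspace, on which their second moment matrix has condition number at most $3$.
\end{theorem}

Take $k=d$ and $\Lambda=T$. For $s\le d^2$, $h\le d$ and $T\ge Cd^2$, the regret is $\Omega(T/\sqrt d)$. For $h=0$, $T\ge Cd^4$ and $s\le(d^2\log_2T)/72$, it is $\Omega(T^{3/4}/\sqrt d)$. So regret growing as $\sqrt T$ takes, up to a constant factor, as many bits as storing the entire matrix to precision $1/T$.

When the tail is light, randomization does help. Let $p=2m+1$, let $\Omega\in\R^{d\times p}$ have independent standard Gaussian entries read from the seed, and let $\lambda=2p+3\ln(KT^2)$. With $\phi_t=\Omega\tp x_t$, define
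\begin{equation}\label{eq:proj}
A_0=\lambda I~,\qquad A_t=A_{t-1}+[\phi_t\phi_t\tp]+I/T~,
\end{equation}
where $[\cdot]$ rounds each entry to the nearest multiple of $1/(pT)$. The update is skipped if $\|\phi_t\|^2>\lambda$.

\begin{theorem}\label{thm:proj}
Let $1\le m<d$. Suppose that the decision sets are fixed in advance, $|D_t|\le K$, and $\ve_m(W)\le\bar\ve$. Let $\beta=\bar\ve+(\lambda+2)/m+p\ln(T+2)$. Algorithm~\ref{alg:igw} with the sketch \eqref{eq:proj} and $\gamma_t=\sqrt{KT/\beta}$ is a sketching policy with $O(m^2\ln(mKT))$ bits, and
\[
\E R_T\le2+3\sqrt{KT\beta}=O\Big(\sqrt{KT\big(m\ln(KT)+\bar\ve\big)}\Big)~.
\]
\end{theorem}

\begin{corollary}\label{cor:rand}
Let $C(r+1)^2\ln T\le s\le d^2$ and $Cs\le\Lambda\le T$. The minimax expected regret on $\mathcal I(r,\Lambda)$ of policies with $s$-bit sketches is $\Omega(\sqrt{\Lambda T}\,s^{-1/4})$ and $O(\sqrt{\Lambda T}\,(s/\ln T)^{-1/4})$.
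\end{corollary}

\section{Proofs}
We prove the three lower bounds first, then the two upper bounds, and then the minimax rates.

\subsection{Proof of the lower bound for SOFUL (Theorem~\ref{thm:soful})}
Let $\ws=(e_1+e_2)/\sqrt2$ and $\ell=\lfloor T/(18g)\rfloor$, so that $\ell\ge\max\{m,g^2\}$ and $\ell\ge T/(36g)$. The vectors
\[
z=\frac{e_2-ge_1}{\sqrt{2\ell}}\qquad\text{and}\qquad z'=\frac{e_2+ge_1}{\sqrt{2\ell}}
\]
lie in the unit ball. The instance has $6g$ epochs. Each consists of $\ell$ repetitions of the pair of contexts $z,z'$, followed by $e_3,\dots,e_m$. This takes $6g(2\ell+m-2)\le T$ rounds, and the remaining contexts are zero.

Each pair adds $(g^2e_1e_1\tp+e_2e_2\tp)/\ell$ to the correlation matrix. By induction, FD reaches rank $m$ only in the last round of an epoch, where $\rho_t=1$ and only the direction $e_1$ survives. Therefore, after $j$ epochs and $f\ell$ further pairs, with $0\le f<1$, the first $m$ coordinates carry the matrices
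\[
V_t=\diag\big(g^2(j+f),\,j+f,\,j,\dots,j\big)~,\qquad C_t=\diag\big(g^2(j+f)-j,\,f,\,0,\dots,0\big)~.
\]
The nonzero eigenvalues of $V_T$ are $6g^3$ and $m-1$ copies of $6g$, so $\ve_m=6g$. At the times just described,
\[
\sqrt2\,e_1\tp\widetilde w_t=\frac{g^2(j+f)}{g^2(j+f)-j+1}\le\frac{g^2}{g^2-1}\le\frac43~,\qquad
\sqrt2\,e_2\tp\widetilde w_t=\frac{j+f}{1+f}\ge\frac j2~.
\]
For $j\ge3g$ this gives $z\tp\widetilde w_t>0$. The actions $z$ and $-z$ have the same bonus, so SOFUL plays $z$. Since $z\tp\ws<0$, it loses $2|z\tp\ws|=(g-1)/\sqrt\ell\ge g/(2\sqrt\ell)$. This happens $3g\ell$ times, and so
\[
R_T\ge\tfrac32g^2\sqrt\ell\ge\tfrac14g^{3/2}\sqrt T\ge\tfrac1{60}\ve_m^{3/2}\sqrt T~.
\]
In the same rounds, Thompson Sampling plays $z$ whenever its perturbation has nonnegative inner product with $z$. This has probability at least $p_0$.\qed

\subsection{Proof of the lower bound for deterministic sketches (Theorem~\ref{thm:det})}
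\begin{proof}[Proof of Lemma~\ref{lem:collision}]
We append the same contexts to both sequences, which keeps their states equal. We then choose $\ws$ at random so that the reward vector does not reveal which sequence was used.

\emph{The contexts.} Let $H=(G^+-G^-)/(2\mu)$, so that $\|H\|=\theta/2\le1/2$. After exchanging the two sequences if necessary, there are orthonormal $v_1,v_2$ in the range of $P$ with
\[
Hv_1=2p\,v_1~,\qquad Hv_2=4q\,v_2~,\qquad p=\theta/4~,\qquad|q|\le p/2~.
\]
Let $M=2P+2v_2v_2\tp$ and $Q=\mu M-(G^++G^-)/2$. Since $0\preceq Q\preceq4\mu P$, the matrix $Q$ is the correlation matrix of at most $r\lceil4\mu\rceil\le5r\mu$ vectors in the unit ball. Append these to both sequences. The correlation matrices become $\mu A^\pm$, where $A^\pm=M\pm H$.

There remain $n'\ge T/2$ rounds, which we call tests. In each of them the context is $\delta x$, where $x=(v_2-v_1)/\sqrt2$ and $\delta^2=\mu/(2n')\le1$. Thus $V_T=\mu(A^\pm+xx\tp/2)\preceq5\mu P$.

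\emph{The parameter.} The plane spanned by $v_1,v_2$ is invariant under $A^\pm$, and we now work in it. In this basis, $A^\pm=\diag\big(2(1\pm p),4(1\pm q)\big)\succeq\frac32I$. Let $u=\big(2(1-p^2),4(1-q^2)\big)$. Then $(A^\pm)^{-1}u=(1\mp p,1\mp q)$, and so
\[
x\tp(A^\pm)^{-1}u=\pm\gamma~,\qquad\text{where}\quad\gamma=\frac{p-q}{\sqrt2}\in\Big[\frac{\theta}{8\sqrt2},\,0.27\Big]~.
\]
Put $\kappa^\pm=x\tp(A^\pm)^{-1}x\in(0,2/3]$. Draw a uniform sign $\pm$ and an independent $\tau$ uniform on $[-\gamma,\gamma]$. Use the sequence of contexts with that sign, and the parameter
\[
\ws=\tfrac12(A^\pm)^{-1}(u+\tau x)~.
\]
We have $\|\ws\|\le\frac12(1.7+0.18)<1$ and $\pm x\tp\ws=\frac12(\gamma\pm\kappa^\pm\tau)\ge\gamma/6$. In every test, the optimal action is therefore $\pm\delta x$, and the other action loses at least $\delta\gamma/3$.

\emph{The regret.} Consider a test preceded by $i$ other tests, and let $a=i\delta^2/\mu\le1/2$. By \eqref{eq:sym}, the reward vector available to the decision rule is
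\[
\mu(A^\pm+axx\tp)\ws=\tfrac\mu2(u+\zeta x)~,\qquad\text{where}\quad\zeta=(1+a\kappa^\pm)\tau\pm a\gamma~.
\]
Given either sign, $\zeta$ is uniform on an interval that contains $[-\gamma/2,\gamma/2]$ and has length at most $8\gamma/3$. The state and the decision set depend on neither the sign nor $\tau$. For a fixed seed, the action is thus a function of $\zeta$ alone, and for each value of $\zeta$ it is wrong under one of the two signs. It follows that the probability of a mistake is at least $\frac12\cdot\frac38$. Summing over the tests,
\[
\E R_T\ge\frac{n'\delta\gamma}{16}\ge\frac{\gamma\sqrt{\mu T}}{32}\ge\frac{\theta\sqrt{\mu T}}{400}~.
\]
Some fixed choice of the sign and of $\tau$ gives at least this average.
\end{proof}

It remains to find a collision. For continuous sketches we use the Borsuk--Ulam theorem, as in the theory of nonlinear widths \citep{devore}.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
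(a) Consider the $d\times k$ matrices $Z=\binom SB$ whose top $k\times k$ block $S$ is symmetric. They form a vector space of dimension $N=kd-k(k-1)/2$. For $\|Z\|\le1/2$, let $F_Z=\binom{I+S}{B}$, so that $\|F_Z\|\le3/2$. Associate with $Z$ the sequence that lists $\lceil\mu\rceil$ copies of each column of $\frac23\sqrt{\mu/\lceil\mu\rceil}\,F_Z$. It consists of $n=k\lceil\mu\rceil\le2k\mu$ vectors in the unit ball, depends continuously on $Z$, and has correlation matrix $G_Z=\frac{4\mu}9F_ZF_Z\tp\preceq\mu I$.

We claim that two matrices with $\|Z-Z'\|\ge1/4$ lead to the same state. With fewer than $N$ continuous coordinates, the Borsuk--Ulam theorem on the sphere $\|Z\|=1/2$ gives a collision with $Z'=-Z$. With fewer than $N$ bits, take a maximal $1/4$-separated subset of the ball $\|Z\|\le1/2$. The balls of radius $1/4$ around its points cover that ball, so it has at least $2^N$ points, and two of them collide.

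Let $E=\|F_ZF_Z\tp-F_{Z'}F_{Z'}\tp\|$. The two left blocks of this difference give
\[
\|(I+S)(S-S')+(S-S')(I+S')\|\le E~,\qquad\|(B-B')(I+S)+B'(S-S')\|\le E~.
\]
Evaluate the quadratic form of the first matrix at a unit eigenvector of $S-S'$ whose eigenvalue has the largest modulus. Since $2I+S+S'\succeq I$, we get $\|S-S'\|\le E$. The second inequality then gives $\|B-B'\|\le3E$. Hence $4E\ge\|Z-Z'\|\ge1/4$, and $\|G_Z-G_{Z'}\|\ge\mu/36$.

Let $P$ project onto a subspace of dimension $r=\min\{2k,d\}$ that contains the ranges of $G_Z$ and $G_{Z'}$. Since $n+5r\mu\le12k\mu\le T/2$, Lemma~\ref{lem:collision} applies with $\theta\ge1/36$.

(b) For $i=1,3,4,\dots,k+1$ in turn, list $\lceil\mu\rceil$ copies of $\sqrt{\mu/\lceil\mu\rceil}\,e_i$. FD stores the first $k-1$ directions exactly. Each copy of the last direction is discarded and removes $\mu/\lceil\mu\rceil$ from all the others. The final state is $(C_n,\brho_n)=(0,\mu)$, and it is the same if $e_1$ is replaced by $e_2$. Lemma~\ref{lem:collision} applies with $r=k+1\le2k$ and $\theta=1$.
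\end{proof}

\subsection{Proof of the lower bound for randomized sketches (Theorem~\ref{thm:rand})}
We work in $\R^k\subseteq\R^d$. We will choose a random matrix $A$ and arrange that $\ws$ is nearly parallel to $Ab_t$. Each state of the sketch then defines a way of guessing the direction of $Av$ from $v$. The first step is to show that one such way of guessing works for very few matrices.

Let $J$ be a $k\times k$ matrix with independent standard Gaussian entries, and set
\[
\Gamma=\frac{J+J\tp}{\sqrt2}~,\qquad A=I+\frac{\Gamma}{24\sqrt k}~,\qquad\alpha=\frac{\sqrt\psi}{1400}~.
\]
The law of $\Gamma$ is invariant under orthogonal conjugation, and its entries above the diagonal are independent standard Gaussians. We also use the following bound, which is the maximum density times the volume of a ball. For a standard Gaussian $g\in\R^n$, any $y\in\R^n$ and any $\varrho>0$,
\begin{equation}\label{eq:ball}
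\P(\|g-y\|\le\varrho)\le\big(\varrho\sqrt{e/n}\big)^n~.
\end{equation}
Let $L$ be a measurable map from $\R^k$ to lines through the origin. We say that $L$ \emph{fits} $A$ if
\[
\P_{v\sim N(0,I)}\big(\dist(Av,L(v))\le\alpha\sqrt k\big)\ge2^{-h-1}~.
\]

\begin{lemma}\label{lem:fit}
For every fixed $L$, the probability that $L$ fits $A$ is at most $2^{-s-2}$.
\end{lemma}

\begin{proof}
Let $j=\lfloor k/2\rfloor\ge k/3$ and $\nu=2^{-2h/k}/5$. Draw standard Gaussian vectors $v_1,\dots,v_j$, independently of each other and of $A$. Let $r_i$ be the distance from $v_i$ to the span of its predecessors, and let $E_i$ be the event
\[
r_i\ge\nu\sqrt k\qquad\text{and}\qquad\dist(Av_i,L(v_i))\le\alpha\sqrt k~.
\]
Given the predecessors, $r_i$ is the norm of a standard Gaussian in dimension at least $k/2$. By \eqref{eq:ball}, the first condition fails with conditional probability at most $(\nu\sqrt{2e})^{k/2}\le2^{-h-2}$. If $L$ fits $A$, then $E_i$ has probability at least $2^{-h-2}$ given $A,v_1,\dots,v_{i-1}$. Hence
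\begin{equation}\label{eq:moment}
\P(E_1\cap\dots\cap E_j)\ge2^{-(h+2)j}\;\P(L\text{ fits }A)~.
\end{equation}

For an upper bound, fix $v_1,\dots,v_j$ with all $r_i\ge\nu\sqrt k$. Gram--Schmidt gives orthonormal $q_1,\dots,q_j$ with $v_i=r_iq_i+\sum_{l<i}c_{il}q_l$. Let $P$ project onto the orthogonal complement of their span. By orthogonal invariance, the vectors $g_i=P\Gamma q_i$ are independent standard Gaussians in the range of $P$. Since $Pv_i=0$,
\[
24\sqrt k\,PAv_i=r_ig_i+\sum_{l<i}c_{il}g_l~.
\]
Thus $E_i$ forces $g_i$ to lie within distance $24\alpha\sqrt k/\nu$ of an affine line in the range of $P$, and this line is determined by $g_1,\dots,g_{i-1}$. Apply \eqref{eq:ball} in the $k-j-1\ge k/3$ directions orthogonal to the line. Since
\[
24\sqrt{3e}\,\alpha/\nu\le70\alpha/\nu=2^{-2-3h/k-9s/k^2}~,
\]
the probability of $E_i$ given $g_1,\dots,g_{i-1}$ is bounded through a condition on $g_1,\dots,g_i$ alone, whose conditional probability is at most $2^{-2k/3-h-3s/k}$. Multiplying over $i$ and comparing with \eqref{eq:moment},
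\[
\P(L\text{ fits }A)\le2^{j(2-2k/3-3s/k)}\le2^{-j(2+3s/k)}\le2^{-s-2}~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
\emph{The instance.} Call $A$ regular if $\|A-I\|\le1/2$. By the standard bound $\E\|J\|\le2\sqrt k$ and Markov's inequality, this has probability at least $3/4$. If $A$ is not regular, we use any instance with $\ws=0$. Otherwise, draw an independent $u\sim N(0,I)$, and set
\[
\ws=\frac{Au}{3\sqrt k}\quad\text{if }\|u\|\le2\sqrt k~,\qquad\ws=0\quad\text{otherwise.}
\]
Let $\delta^2=\Lambda/(3T)$. In each round, draw a uniform unit vector $\theta_t$ and toss a fair coin. Set $z_t=\delta\theta_t$ on heads and $z_t=\delta(2A^{-1}-I)^{1/2}\theta_t$ on tails. The spectrum of $2A^{-1}-I$ lies in $[1/3,3]$, so $\|z_t\|^2\le3\delta^2=\Lambda/T$. Moreover, $\E[z_tz_t\tp\mid A]=\delta^2A^{-1}/k$, which has condition number at most $3$.

Fix the seed and a time $t$ with $T/3\le t<T$. We bound the expected regret in round $t+1$.

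\emph{From decisions to lines.} For a state $\sigma$ and $v\in\R^k$, run the rule $f_{t+1}$ on the state $\sigma$, the reward vector $\frac{t\delta^2}{3k^{3/2}}v$, and the set $\{\pm\delta\theta\}$, where $\theta$ is a uniform unit vector. Let $\delta y_\sigma(v)$ be the mean of the selected action, and let $L_\sigma(v)$ be the line spanned by $y_\sigma(v)$, or a fixed line if $y_\sigma(v)=0$. Put $\kappa=\E|e_1\tp\theta|\ge\sqrt{2/(\pi k)}$. Taking inner products with unit vectors shows that $\|y_\sigma(v)\|\le\kappa$. If the rule receives these inputs and the coin shows heads, its expected regret is
\begin{equation}\label{eq:line}
\delta\big(\kappa\|\ws\|-y_\sigma(v)\tp\ws\big)\ge\delta\kappa\Big(\|\ws\|-\sqrt{\|\ws\|^2-\Delta^2}\Big)\ge\frac{\delta\kappa}2\Delta^2~,
\end{equation}
where $\Delta=\dist(\ws,L_\sigma(v))$.

\emph{No state fits.} The $2^s$ maps $L_\sigma$ do not depend on $A$. By Lemma~\ref{lem:fit}, with probability at least $1/2$ the matrix $A$ is regular and none of them fits it. Fix such an $A$, and let $M=\frac k{t\delta^2}V_tA$. By \eqref{eq:sym},
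\[
b_t=\frac{t\delta^2}{3k^{3/2}}\,Mu\qquad\text{whenever }\|u\|\le2\sqrt k~.
\]
The matrix $M$ is an average of $t$ i.i.d.\ matrices with mean $I$ and Frobenius norm at most $9k/2$. So $\E\|M-I\|_F^2\le21k^2/t$. If $C$ is large enough, then $\|M-I\|_F\le\alpha/6$ with probability at least $1/2$. Fix $z_1,\dots,z_t$ for which this holds.

The vector $u$ is still standard Gaussian. As it varies, only the hint can change $\sigma_t$, so $\sigma_t$ belongs to a fixed set $\mathcal S$ of at most $2^h$ states. Since none of the maps fits $A$, the set
\[
\mathcal B=\big\{v:\dist(Av,L_\sigma(v))>\alpha\sqrt k\ \text{ for all }\sigma\in\mathcal S\big\}
\]
has standard Gaussian measure at least $1/2$. If $\mu_1,\dots,\mu_k$ are the singular values of $M$, the Kullback--Leibler divergence of the law of $Mu$ from $N(0,I)$ is
\[
\sum_i\Big(\frac{\mu_i^2-1}2-\ln\mu_i\Big)\le2\sum_i(\mu_i-1)^2\le2\|M-I\|_F^2~.
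\]
By Pinsker's inequality, the total variation distance is at most $\alpha/6\le1/20$. Also $\P(\|u\|>2\sqrt k)\le1/4$. With probability at least $1/5$, we therefore have both $Mu\in\mathcal B$ and $\|u\|\le2\sqrt k$. In that case $\|AMu-Au\|\le\alpha\sqrt k/2$, and so $\dist(\ws,L_{\sigma_t}(Mu))\ge\alpha/6$.

\emph{Conclusion.} The coin of round $t+1$ and $\theta_{t+1}$ are independent of all of the above. By \eqref{eq:line}, the expected regret in that round is at least
\[
\frac12\cdot\frac12\cdot\frac15\cdot\frac12\cdot\frac{\delta\kappa\alpha^2}{72}~.
\]
This holds for every seed and for at least $T/2$ values of $t$. The expected total regret is thus at least $c\psi\sqrt{\Lambda T/k}$. Some fixed pair $(A,u)$, necessarily with $A$ regular, gives at least this average.
\end{proof}

\subsection{Tools for the upper bounds}
Both lemmas concern Algorithm~\ref{alg:igw}. Let $\phi_t=\Omega\tp x_t$, and let $\Delta_t(x)=\widehat y_t(x)-x\tp\ws$ be the prediction error. The first lemma is a version of the analysis of \citet{foster}.

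\begin{lemma}[Inverse gap weighting]\label{lem:igw}
If $|D_t|\le K$, the expected regret in round $t$, given the past and $D_t$, is at most $2K/\gamma_t+\frac{\gamma_t}2\sum_x\pi_t(x)\Delta_t(x)^2$.
\end{lemma}

\begin{proof}
Drop the index $t$ and let $x^\star$ be optimal. The regret of $x$ is $g(x)-g(x^\star)+\Delta(x)-\Delta(x^\star)$. Since $\gamma g(x)=1/\pi(x)-\nu$, its mean under $\pi$ is
\[
\frac{|D|}\gamma-\frac1{\gamma\pi(x^\star)}+\sum_x\pi(x)\Delta(x)-\Delta(x^\star)~.
\]
Now use $\Delta(x)\le\frac1\gamma+\frac\gamma4\Delta(x)^2$ and $-\Delta(x^\star)\le\frac1{\gamma\pi(x^\star)}+\frac\gamma4\pi(x^\star)\Delta(x^\star)^2$.
\end{proof}

The second lemma is the usual identity for online ridge regression \citep[see][]{zhdanov}, with a regularizer that may grow. Define
\[
N_t=A_t-\sum_{i\le t}\phi_i\phi_i\tp~,\qquad\tau_t=\phi_t\tp A_{t-1}^{-1}\phi_t~,\qquad\xi_t=\frac{(Y_t-\widehat y_t(x_t))^2+\tau_t}{1+\tau_t}-\eta_t^2~.
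\]

\begin{lemma}[Growing regularizer]\label{lem:ridge}
Fix $\Omega$, and suppose that $A_t\succeq A_{t-1}+\phi_t\phi_t\tp$ and $\tau_t\le1$ in every round. Then, for all $n\le T$ and $v\in\R^p$,
\begin{equation}\label{eq:ridge}
\sum_{t\le n}\xi_t\le v\tp N_nv+\sum_{t\le n}\Big((Y_t-\phi_t\tp v)^2-\eta_t^2+\ln(1+\tau_t)\Big)~.
\end{equation}
If, in addition, $|D_t|\le K$ and each $\gamma_t$ is determined by the first $t-1$ rounds, then
\begin{equation}\label{eq:master}
\E R_T\le\E\sum_{t\le T}\Big(\frac{2K}{\gamma_t}+\gamma_t\xi_t\Big)~.
\end{equation}
\end{lemma}

\begin{proof}
The function $Q_t(v)=v\tp N_tv+\sum_{i\le t}(Y_i-\phi_i\tp v)^2$ has Hessian $2A_t$ and minimizer $A_t^{-1}\Omega\tp b_t$. Since $N_t\succeq N_{t-1}$,
\[
\min Q_t\ge\min_v\big(Q_{t-1}(v)+(Y_t-\phi_t\tp v)^2\big)=\min Q_{t-1}+\frac{(Y_t-\widehat y_t(x_t))^2}{1+\tau_t}~.
\]
Summing, and using $\min Q_0=0$ and $\tau/(1+\tau)\le\ln(1+\tau)$, gives \eqref{eq:ridge}. Now condition on the past and on $x_t$, and let $\varsigma^2\le1$ be the variance of $\eta_t$. The conditional mean of $\xi_t$ is
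\[
\frac{\Delta_t(x_t)^2+\tau_t(1-\varsigma^2)}{1+\tau_t}\ge\frac{\Delta_t(x_t)^2}2~,
\]
so \eqref{eq:master} follows from Lemma~\ref{lem:igw}.
\end{proof}

\subsection{Proof of the regret bound for Frequent Directions (Theorem~\ref{thm:fd})}
Let $P_t$ project onto an $m$-dimensional subspace containing the range of $C_{t-1}+x_tx_t\tp$. Then
\[
A_t=A_{t-1}+x_tx_t\tp+\rho_t(I-P_t)~.
\]
Since $A_0=I$, Lemma~\ref{lem:ridge} applies, and $N_t\preceq(1+\brho_t)I$.

We bound the leverage scores as in \citet{chen}. The matrix $A_{t-1}+x_tx_t\tp$ shares its $d-m$ smallest eigenvalues with $A_{t-1}$, and its $m$ largest eigenvalues with $A_t$. If $\Pi_t$ is the product of the $m$ largest eigenvalues of $A_t$, it follows that
\[
1+\tau_t=\frac{\det(A_{t-1}+x_tx_t\tp)}{\det A_{t-1}}=\frac{\Pi_t}{\Pi_{t-1}}~.
\]
It also follows that the sum of these $m$ eigenvalues grows by $\|x_t\|^2\le1$ in round $t$. Hence $\sum_t\ln(1+\tau_t)=\ln\Pi_T\le m\ln(1+T)$.

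Taking $v=\ws$ in \eqref{eq:ridge} gives $\sum_{t\le n}\xi_t\le\beta_n$ for every $n$. Weyl's inequality gives $\rho_t\le1$, so $\beta_t\le2\beta_{t-1}$. As $\gamma_t$ is nonincreasing, summation by parts yields
\[
\sum_t\gamma_t\xi_t\le\gamma_1\beta_0+\sum_t\gamma_t(\beta_t-\beta_{t-1})\le\sqrt{KT}\Big(\sqrt{\beta_0}+3\sum_t\big(\sqrt{\beta_t}-\sqrt{\beta_{t-1}}\big)\Big)\le3\sqrt{KT\beta_T}~.
\]
Also $\sum_t2K/\gamma_t\le2\sqrt{KT\beta_T}$. The regret bound follows from \eqref{eq:master} and $\brho_T\le\ve_m$.

It remains to count coordinates. The pair $(C_t,\brho_t)$ is a continuous function of the actions. We encode $C_t$ linearly, using an idea of \citet{forbes}. For each antidiagonal $l=2,\dots,2d$, record the sums $\sum_ii^a(C_t)_{i,l-i}$ for $0\le a<2m-2$. Together with $\brho_t$, these are at most $4md$ numbers. To see that they determine $C_t$, consider a nonzero difference of two matrices of rank at most $m-1$. The nonzero entries on its first nonzero antidiagonal form the diagonal of a triangular submatrix, so there are at most $2m-2$ of them. Since Vandermonde matrices are invertible, one of the recorded sums of the difference is nonzero.\qed

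\subsection{Proof of the regret bound for random projections (Theorem~\ref{thm:proj})}
The entries of $A_t-\lambda I$ are multiples of $1/(pT)$ of magnitude at most $T\lambda+2$. This gives the number of bits.

Let $\mathcal G$ be the event that $\|\Omega\tp x\|^2\le\lambda$ for every offered action $x$. The bound $\P(\chi_p^2\ge2p+3y)\le e^{-y}$ \citep[Lemma~1]{laurent} shows that $\mathcal G$ fails with probability at most $1/T$. Its failure contributes at most $2$ to the expected regret.

Fix $\Omega$ for which $\mathcal G$ holds. Each rounding error has operator norm at most $1/(2T)$, so Lemma~\ref{lem:ridge} applies and $N_T\preceq(\lambda+2)I$. Moreover, $\sum_t\ln(1+\tau_t)\le\ln(\det A_T/\det A_0)\le p\ln(T+2)$. By \eqref{eq:ridge} and $V_T\preceq W$, for any $v$ determined by $\Omega$ and the instance,
\begin{equation}\label{eq:comp}
\E\Big[\sum_t\xi_t\,\Big|\,\Omega\Big]\le(\ws-\Omega v)\tp W(\ws-\Omega v)+(\lambda+2)\|v\|^2+p\ln(T+2)~.
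\end{equation}
The right-hand side is nonnegative, so we may bound its expectation over all $\Omega$.

We choose $v$ as in the analysis of randomized range finders \citep{halko}. Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $W$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Put $U=[u_1,\dots,u_m]$, $\Omega_1=U\tp\Omega$, and
\[
v=\Omega_1\tp(\Omega_1\Omega_1\tp)^{-1}U\tp\ws~.
\]
Then $U\tp(\ws-\Omega v)=0$. The inverse Wishart matrix $(\Omega_1\Omega_1\tp)^{-1}$ has mean $I/(p-m-1)=I/m$, so $\E\|v\|^2\le1/m$. For $i>m$, the row $u_i\tp\Omega$ is a standard Gaussian independent of $v$. Therefore
\[
\E\,(\ws-\Omega v)\tp W(\ws-\Omega v)=\sum_{i>m}\lambda_i\big((u_i\tp\ws)^2+\E\|v\|^2\big)\le\lambda_{m+1}+\frac{\tail_m(W)}m\le\ve_m(W)~.
\]
The last step uses $\tail_i(W)\ge(m-i)\lambda_{m+1}+\tail_m(W)$ for $i<m$. So the right-hand side of \eqref{eq:comp} has expectation at most $\beta$, and \eqref{eq:master} gives $\E R_T\le2+3\sqrt{KT\beta}$.\qed

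\subsection{Proof of the minimax rates (Corollaries~\ref{cor:det} and~\ref{cor:rand})}
On $\mathcal I(r,\Lambda)$ we have $\ve_m\le\ve_m(W)\le2\Lambda/m$ whenever $m\ge2(r+1)$. For the upper bounds, use Theorem~\ref{thm:fd} with $m=\lfloor s/(4d)\rfloor$, and Theorem~\ref{thm:proj} with $m=\lfloor c\sqrt{s/\ln T}\rfloor$ and $\bar\ve=2\Lambda/m$. For $c$ small and $C$ large, the hypotheses ensure that the sketch has size at most $s$, that $2(r+1)\le m<d$, and that $m\ln T=O(\Lambda/m)$. In both cases the regret is $O(\sqrt{\Lambda T/m})$.

For the lower bounds, note that $\tail_r(W)\le2\tr(V_T)$ on symmetric instances. In Corollary~\ref{cor:det}, let $k=\lfloor2s/(d+1)\rfloor+1$. Then $k\le\min\{d,3s/d\}$ and $kd-k(k-1)/2\ge k(d+1)/2>s$. Theorem~\ref{thm:det}(a) with $\mu=\Lambda/(24k)\ge1$ gives an instance with $2\tr(V_T)\le20k\mu\le\Lambda$ and regret $\Omega(\sqrt{\Lambda Td/s})$.

In Corollary~\ref{cor:rand}, apply Theorem~\ref{thm:rand} with $k=\lceil\sqrt s\rceil$, $h=0$, and $\Lambda/2$ in place of $\Lambda$. Here $\psi\ge2^{-18}$, so its hypotheses hold for $C$ large. Every realization of the contexts gives an instance in $\mathcal I(r,\Lambda)$, and one of them has expected regret $\Omega(\sqrt{\Lambda T}\,s^{-1/4})$.\qed

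\end{document}
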